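# THE LIMITS OF DEEP-TRIM: ADAMAX WITH A CUMULATIVE L1 PENALTY CAN PRUNE NOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Connection pruning makes large networks cheaper to store and run, and $\ell_1$ regularization is the simplest way to attempt it. The Deep-Trim analysis bounds the number of non-zero weights at an $\ell_1$-stationary point by the number of penalized logits, and proposes Adamax-L1 (cumulative) as a solver for reaching such points. We show that the bound cannot be extended to the iterates of this solver. We consider the binary logistic loss on $N$ samples, sufficiently small step sizes, and Adamax in its original form, without a stability constant. (a) Run the solver with exact gradients on a linear layer pre-trained to total loss below $\log 2$, with $\beta_1=0$ or $\beta_2$ close enough to 1. For almost every data set and every penalty $\lambda\in(0,1)$, eventually *no weight is zero*, and all but at most $N-1$ weights have nearly the same magnitude. (b) With cyclic mini-batches of any size and a long Adamax memory, a constant fraction of the weights survives on Gaussian data, provided that the dimension and $1/\lambda$ exceed polynomials in $N$. With batch size one the fraction is at least nearly one half, also in the hidden layer of a two-layer leaky-ReLU network. A stability constant $\varepsilon>0$ restores $\ell_1$-stationarity for convergent full-batch runs, but the dense phase in (a) still lasts for time $\Omega(\log(1/\varepsilon))$.

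## 1 INTRODUCTION

Trained deep networks contain far more weights than their tasks appear to need, and removing most of them saves memory and energy (Han et al. (2015); Molchanov et al. (2017)). Deep-Trim (Anonymous) gives a short explanation of why an $\ell_1$ penalty should suffice for this purpose. Under a general position assumption, a stationary point of the layerwise objective that lies on one linear piece of the network has no more non-zero weights than *support labels*. For the binary logistic loss this number is the sample size $N$, whatever the size of the layer and the strength of the penalty. To reach such points, the authors combine Adamax (Kingma and Ba (2014)) with the cumulative penalty of Tsuruoka et al. (2009), and they attribute their pruning ratios to the precision of this solver.

The solver normalizes the gradient but not the penalty. For weight decay, such decoupling is known to change the problem being solved (Loshchilov and Hutter (2019); Xie and Li (2024)), and adaptive proximal methods avoid it by rescaling the penalty too (Deleu and Bengio (2021)). Without a penalty, sign descent and full-batch Adam maximize the $\ell_\infty$ margin on separable data (Gunasekar et al. (2018); Zhang et al. (2024)). These are the results closest to ours. Later work treats smooth homogeneous networks (Gronich and Vardi (2026)) and the stability constant (Fan and Szepesvári (2026)). For batch size one, Baek et al. (2025) identify the limit of Adam on structured data, and that of a proxy algorithm under the assumption that its direction converges. These margin analyses do not include an $\ell_1$ shrinkage step.

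Can the Deep-Trim bound be strengthened into a guarantee for the solver? We show that it cannot, for the logistic loss, small steps and no stability constant. Our findings are: (a) with exact gradients, suitable momentum parameters and almost any data, the solver turns a pre-trained linear layer into a completely dense one, even when it starts at a sparse $\ell_1$ minimizer of small loss (Theorem 1 and Corollary 1); (b) on high-dimensional Gaussian data with a small penalty, a constant fraction of the weights survives for cyclic batches of every size, given a long enough Adamax memory (Theorem 2), and for batch size one this extends to a leaky-ReLU hidden layer (Theorem 3).

Two obstacles separate these results from earlier work. Under the cumulative penalty, a pruned weight can ignore its gradient for a time proportional to the length of the run so far. The usual steepest-descent inequality therefore holds only on the current support, and we need an induction over the margins that different supports can achieve. With mini-batches, we do not know that the direction of the iterates converges, so we prove an anti-concentration bound that covers all trajectories at once.

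## 2 PROBLEM FORMULATION

Consider a layer with weights $w\in\mathbb R^d$ on which the logits depend linearly, such as the output layer. Let $V:N\times d$ have rows $v_i$, the feature vectors multiplied by their labels $\pm1$. The loss and its gradient are

$$f(w)=\sum_{i=1}^N\log(1+e^{-v_i\cdot w}),\qquad -\nabla f(w)=V^Ta(w),\qquad a_i(w)=\frac1{1+e^{v_i\cdot w}}.$$

Write $R=\max_i\|v_i\|_1$. For almost every $V$, the Deep-Trim theorem gives $nnz(w)\le N$ at every stationary point of $f+\lambda\|\cdot\|_1$, for every $\lambda>0$.

**Adamax-L1 (cumulative).** Split the samples into $M$ fixed batches, visited cyclically. Let $D_t$ be the negative gradient of the current batch loss at $w_t$, for $t=0,1,\dots$. Given $0\le\beta_1<\beta_2<1$, Adamax computes, coordinatewise,

$$m_t=\sum_{k=0}^t\frac{(1-\beta_1)\beta_1^k}{1-\beta_1^{t+1}}D_{t-k},\qquad \nu_t=\max_{0\le k\le t}\beta_2^k|D_{t-k}|,\qquad h_t=\frac{m_t}{\nu_t+\varepsilon},\tag{1}$$

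with $0/0=0$. Unless stated otherwise $\varepsilon=0$, as in Kingma and Ba (2014). We measure time by $\tau_t=\frac1M\sum_{s<t}\eta_s$, where $\eta_s>0$ are the step sizes. With $\tilde w=w_t+\eta_th_t$ and $q_0=0$, update (13) of Deep-Trim is, coordinatewise,

$$w_{t+1}=\begin{cases}\max(0,\ \tilde w-\lambda\tau_{t+1}-q_t)&\tilde w>0,\\ \min(0,\ \tilde w+\lambda\tau_{t+1}-q_t)&\tilde w\le0,\end{cases}\qquad q_{t+1}=q_t+w_{t+1}-\tilde w.\tag{2}$$

This rule has the closed form of regularized dual averaging (Xiao (2010)). Let $S_u(z)=\operatorname{sign}(z)[|z|-u]_+$.

**Lemma 1 (Closed Form).** *The iterates of (2) satisfy*

$$w_t=S_{\lambda\tau_t}(z_t),\qquad z_t=w_0+\sum_{s<t}\eta_sh_s.\tag{3}$$

*Proof.* Summing the updates gives $w_t=z_t+q_t$, so $\tilde w=z_{t+1}+q_t$. If (3) holds at time $t$, then $|q_t|\le\lambda\tau_t$. When $\tilde w>0$ this gives $z_{t+1}>-\lambda\tau_{t+1}$, so $w_{t+1}=\max(0,z_{t+1}-\lambda\tau_{t+1})=S_{\lambda\tau_{t+1}}(z_{t+1})$. The other case is symmetric. □

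We have $|D_{t-k}|\le\beta_2^{-k}\nu_t$, and truncating a geometric distribution can only lower the mean of $\beta_2^{-k}$. Hence

$$\|h_t\|_\infty\le H:=\frac{1-\beta_1}{1-\beta_1/\beta_2}.$$

Here $H=1$ if $\beta_1=0$, and $H\to1$ as $\beta_2\to1$. The default parameters give $H\approx1.009$. We assume $H\le2$ throughout, so $\|w_{t+1}-w_t\|_\infty\le3\eta_t$ when $\lambda\le1$.

The next estimate follows the approach of Zhang et al. (2024) and Baek et al. (2025).

**Lemma 2 (Frozen Gradients).** *Let $\lambda\le1$, let all step sizes be at most $\eta$, and let $0\le j<M$. Evaluating every batch gradient in (1) at $w_t$ changes each coordinate of $m_{t+j}$ and $\nu_{t+j}$ by at most $\rho(\eta)\|a(w_t)\|_1$, where $\rho(\eta)\to0$ as $\eta\to0$ and $\rho$ depends only on $R,M,\beta_2$.*

*Proof.* Each $\log a_i$ is $R$-Lipschitz for $\|\cdot\|_\infty$. So each coordinate of $D_{t+j-k}$ changes by at most $R(e^{3R\eta(k+M)}-1)\|a(w_t)\|_1$. Its coefficient in either $m_{t+j}$ or $\nu_{t+j}$ is at most $\beta_2^k$. Take $\rho(\eta)=R\sum_{k\ge0}\beta_2^k(e^{3R\eta(k+M)}-1)$. □

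## 3 THE LIMITS OF DEEP-TRIM: THEORY

In this section $M=1$, so the gradients are exact. Let $\Delta_N$ be the probability simplex. For $A\subseteq[d]$, the best $\ell_\infty$ margin with support in $A$ is

$$\gamma_A:=\max_{\|w\|_\infty\le1,\ \operatorname{supp}w\subseteq A}\ \min_iv_i\cdot w=\min_{p\in\Delta_N}\|(V^Tp)_A\|_1,\tag{4}$$

where the equality is the minimax theorem. Note that $0\le\gamma_A\le R$.

**Definition 1 (Nondegenerate Data).** *$V$ is nondegenerate if, for each $\gamma>0$, at most one $p\in\Delta_N$ attains the minimum in (4) for some $A$ with $\gamma_A=\gamma$.*

Lemma 3 below shows that almost every $V$ is nondegenerate. For separable nondegenerate data, let $\gamma^*=\gamma_{[d]}>0$, let $p^*$ be the corresponding minimizer, and put $g^*=V^Tp^*$. We call $s^*=nnz(p^*)\le N$ the number of support labels of the $\ell_\infty$ margin problem.

Along a run, write $p_t=a(w_t)/\|a(w_t)\|_1$ and $g_t=V^Tp_t$. We use only the following properties of the optimizer.

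**Definition 2 (Sign-like Run).** *A finite or infinite sequence of the form (3) is $\delta$-sign-like if, for all steps $t$ and coordinates $r$,*

$$\eta_t\le\delta,\qquad|h_{t,r}|\le1+\delta,\qquad g_{t,r}h_{t,r}\ge|g_{t,r}|-\delta.$$

In the following theorem, the support labels limit how many weights can *fail* to grow at full speed.

**Theorem 1 (Dense Iterates).** *Let $V$ be nondegenerate, $f(w_0)<\log2$, $\lambda\in(0,1)$ and $\xi>0$. There are $\delta>0$ and $T<\infty$ such that, in every $\delta$-sign-like run from $w_0$, every iterate with $\tau_t\ge T$ has the following properties.*

*(a) Its support $A$ satisfies $\gamma_A=\gamma^*$, and*

$$\big|w_{t,r}/\tau_t-(1-\lambda)\operatorname{sign}(g_r^*)\big|\le\xi\qquad\text{whenever }g_r^*\ne0.$$

*(b) If all square submatrices of $V$ are nonsingular, then $nnz(w_t)=d$, and at most $s^*-1$ coordinates have $g_r^*=0$.*

*Proof.* Put $\mu=1-\lambda$ and $G=-\log(f/\log2)$, and write $G_t=G(w_t)$. Then $G_0>0$. Define

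$$\theta=\frac{G_0}{2R},\qquad A_t=\{r:|w_{t,r}|\ge\theta\}.$$

The vector $w_0$ separates the data. Let $\gamma^1<\dots<\gamma^n=\gamma^*$ be the distinct positive values of $\gamma_A$. We take $\delta<\min(1,\theta/3)$ and decrease it finitely many times below. The constants $C_1,C_2$ do not depend on $\delta$. Terms $O(1)$ may depend on $V,\lambda,w_0,\delta$, but not on $t$ or on the run.

*Step 1: progress on the current support.* Let $\Delta w=w_{t+1}-w_t$. Interpolate $z$ and $\tau$ linearly across step $t$, with a parameter in $[0,1]$. Coordinate $r$ of (3) then has slope $\eta_t(h_{t,r}\pm\lambda)$ where it is non-zero, and slope 0 where it stays at zero. A coordinate in $A_t$ cannot reach zero, since $3\eta_t<\theta$. Therefore $g_{t,r}\Delta w_r\ge\eta_t(\mu|g_{t,r}|-\delta)$ for $r\in A_t$, and $g_{t,r}\Delta w_r\ge-\eta_t\delta$ otherwise.

We have $\nabla G(w_t)=c_tg_t$, where $c_t=\|a(w_t)\|_1/f(w_t)$. A sample with loss $l$ has $a_i=1-e^{-l}\in[l-l^2/2,\ l]$, so $1-f(w_t)/2\le c_t\le1$. Also, at every point,

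$$u^T\nabla^2G\,u\ge-\frac{u^T\nabla^2f\,u}{f}\ge-\frac{\sum_ia_i(v_i\cdot u)^2}{f}\ge-R^2\|u\|_\infty^2.$$

Taylor's theorem gives

$$G_{t+1}-G_t\ge\eta_t\big(c_t\mu\|(g_t)_{A_t}\|_1-(d+5R^2)\delta\big).\tag{5}$$

*Step 2: the support limits the total progress.* If $G_t>0$, all margins are positive. Since $\log(1+y)\ge y\log2$ on $[0,1]$,

$$G_t\le\min_iv_i\cdot w_t\le\gamma_{A_t}\|w_t\|_\infty+R\theta.\tag{6}$$

As $R\theta=G_0/2$, the inequality $G_t\ge G_0$ forces $\gamma_{A_t}\ge\gamma^1$. It also gives $c_t\ge1/2$. For small $\delta$, (4) and (5) then give $G_{t+1}-G_t\ge\eta_t\mu\gamma^1/4$. By induction, $G_t$ is increasing, and for all $t$,

$$\gamma_{A_t}\ge\gamma^1,\qquad G_t\ge G_0+\mu\gamma^1\tau_t/4.$$

In particular $R(1-c_t)\le\delta$ after time $O(1)$. Since $\|g_t\|_1\le R$, from then on

$$G_{t+1}-G_t\ge\eta_t\big(\mu\|(g_t)_{A_t}\|_1-C_1\delta\big),\qquad C_1=d+5R^2+1.\tag{7}$$

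By (3), $\|w_t\|_\infty\le\|w_0\|_\infty+(\mu+\delta)\tau_t$. So (6) gives

$$G_t\le(\mu\gamma_{A_t}+R\delta)\tau_t+O(1).\tag{8}$$

*Step 3: slow progress determines the gradient signs.* Let $p^j$ be the unique minimizer belonging to $\gamma^j$ in Definition 1. Put $g^j=V^Tp^j$ and $E_j=\operatorname{supp}g^j$. There is $\kappa>0$, depending only on $V$, such that for all $j$, all $A$ with $\gamma_A\ge\gamma^j$, and all $p\in\Delta_N$,

$$\|(V^Tp)_A\|_1<\gamma^j+\kappa\quad\Longrightarrow\quad\operatorname{sign}(g_r^j)(V^Tp)_r\ge\kappa\ \text{ for all }r\in E_j.\tag{9}$$

Otherwise, take counterexamples with $\kappa\to0$, and pass to a subsequence on which $j,A,r$ are fixed and $p$ converges. Then $\gamma_A=\gamma^j$ and the limit is a minimizer for $A$, so it equals $p^j$. This contradicts $g_r^j\ne0$.

*Step 4: each suboptimal level is left for good.* We prove by induction on $j$ that $\gamma_{A_t}\ge\gamma^j$ after time $O(1)$. Step 2 gives the case $j=1$. Assume the claim for $j$.

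Call step $s$ *fast* if $\|(g_s)_{A_s}\|_1\ge\gamma^j+\kappa$. Let $F_t$ be the sum of $\eta_s$ over the fast steps $s<t$. Summing (7) gives

$$G_t\ge(\mu\gamma^j-C_1\delta)\tau_t+\mu\kappa F_t-O(1).$$

Consider any $t$ with $\gamma_{A_t}=\gamma^j$. Comparison with (8) yields

$$F_t\le\frac{(C_1+R)\delta}{\mu\kappa}\tau_t+O(1).$$

Fix $r\in E_j$ and let $\sigma_r=\operatorname{sign}(g_r^j)$. After time $O(1)$, every step that is not fast has $\sigma_rh_{s,r}\ge1-\delta/\kappa$, by (9) and Definition 2. Every step has $\sigma_rh_{s,r}\ge-2$. Hence

$$\sigma_rw_{t,r}\ge\sigma_rz_{t,r}-\lambda\tau_t\ge(\mu-\delta/\kappa)\tau_t-3F_t-O(1)\ge(\mu-C_2\delta)\tau_t-O(1),\tag{10}$$

where $C_2=1/\kappa+3(C_1+R)/(\mu\kappa)$. Choose $\delta$ with $C_2\delta<\mu$. Once $\tau_t$ exceeds a constant, (10) implies $E_j\subseteq A_t$. Since $p^j$ is the minimizer for $A_t$,

$$\gamma^j=\|(g^j)_{A_t}\|_1=\|g^j\|_1\ge\gamma^*.$$

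For $j<n$ this is impossible, which proves the claim for $j+1$.

Thus $\gamma_{A_t}=\gamma^*$ after time $O(1)$, and (10) applies with $j=n$. Together with the upper bound on $\|w_t\|_\infty$, this proves (a) for small $\delta$ and large $T$.

*Step 5: the best margin needs every weight.* Assume the hypothesis of (b). Let $I=\operatorname{supp}p^*$ and $Z=\{r:g_r^*=0\}$. If $|Z|\ge s^*$, then $p^*_I$ annihilates an $s^*\times s^*$ submatrix of $V$. Hence $|Z|\le s^*-1$.

Suppose that $\gamma_A=\gamma^*$ and $r\notin A$. Then $p^*$ is the unique minimizer for $A$, so $\|g_A^*\|_1=\|g^*\|_1$ and $r\in Z$. Thus $|Z\cap A|\le s^*-2$. There is therefore a vector $y\ne0$, supported on $I$, with $\sum_iy_i=0$ and $(V^Ty)_{Z\cap A}=0$. For small $|u|$, the point $p^*+uy$ lies in $\Delta_N$, and $\|(V^T(p^*+uy))_A\|_1$ is affine in $u$. It is minimal at $u=0$, so it is constant, contradicting uniqueness. Hence only $A=[d]$ has $\gamma_A=\gamma^*$, and (b) follows from (a). □

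The assumption on the data is mild, as it can be met by rescaling the samples.

**Lemma 3 (Genericity).** *For every $V$ and almost every $c\in(0,\infty)^N$, the matrix $V_c=\operatorname{diag}(c)^{-1}V$ is nondegenerate. Almost every $V$ is nondegenerate and has all square submatrices nonsingular.*

*Proof.* The sets $A$ with $\gamma_A(V_c)>0$ do not depend on $c$. For each of them, $Q_A=\{q\ge0:\|(V^Tq)_A\|_1\le1\}$ is a bounded polytope. The substitution $p_i=c_iq_i/(c\cdot q)$ gives $1/\gamma_A(V_c)=\max_{q\in Q_A}c\cdot q$, and it maps the maximizers onto the minimizers in (4).

The vertices of all the $Q_A$ form a finite set. For $c$ outside finitely many hyperplanes, $q\mapsto c\cdot q$ is injective on that set. Each maximizer is then unique and is determined by the optimal value. The second assertion follows from Fubini's theorem and the fact that each minor vanishes on a null set. □

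In a ReLU network without biases, rescaling an input rescales its features. So the output layer of any such network is nondegenerate after almost any rescaling of the inputs, even when many features vanish. We now return to the solver.

**Corollary 1 (Adamax-L1 Prunes Nothing).** *Let $V,w_0,\lambda,\xi,\delta,T$ be as in Theorem 1, and suppose $H\le1+\delta$. There are $\eta_*>0$ and $C$, independent of $\varepsilon\ge0$, such that full-batch Adamax-L1 (cumulative) with step sizes at most $\eta_*$ satisfies the conclusions of Theorem 1 whenever*

$$T\le\tau_t\le\frac{\log(1/\varepsilon)}{3R}-C.$$

*For $\varepsilon=0$ there is no upper limit on $\tau_t$.*

*Proof.* Put $\varepsilon_t=\varepsilon/\|a(w_t)\|_1$. Lemma 2 gives $h_{t,r}(|g_{t,r}|+e'+\varepsilon_t)=g_{t,r}+e$, with $|e|,|e'|\le\rho(\eta_*)$. As $|h_{t,r}|\le2$,

$$g_{t,r}h_{t,r}\ge|g_{t,r}|-3\rho(\eta_*)-2\varepsilon_t.$$

Choose $\eta_*\le\delta$ with $3\rho(\eta_*)\le\delta/2$. Since $\|a(w_t)\|_1\ge e^{-3R\tau_t}\|a(w_0)\|_1$, we have $2\varepsilon_t\le\delta/2$ up to the stated time, for a suitable $C$. Until then the run is $\delta$-sign-like. □

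On separable data, a minimizer of $f+\lambda'\|\cdot\|_1$ has loss below $\log2$ when $\lambda'$ is small. It may therefore serve as $w_0$. For almost every such data set, the solver then starts with at most $N$ non-zero weights and revives all the others.

A larger penalty does not give a useful sparse model. If $\lambda>H$, then (3) gives $w_t=0$ once $\tau_t\ge\|w_0\|_\infty/(\lambda-H)$. For $\beta_1=0$, the long-run outcome with small steps thus jumps from $d$ non-zero weights to none at $\lambda=1$.

## 4 THE LIMITS OF DEEP-TRIM: ALGORITHMS

We next consider mini-batches, hidden layers and the stability constant. In Theorems 2 and 3 the step size $\eta$ is constant, $\varepsilon=0$, and the initial weights are arbitrary. Throughout this section $d\ge\max(N,2)$, and $C$ denotes an absolute constant.

Let $x_r\in\mathbb R^N$ be column $r$ of $V$. Adamax applies the same function to every column, but that function depends on the data through the trajectory. We handle this dependence with a uniform bound. Let $\mathcal H$ consist of the functions

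$$x\mapsto\frac{b\cdot x}{\max_B|b'_B\cdot x_B|},\qquad b,b'\in\mathbb R^N,$$

clipped to $[-2,2]$ and set to 0 where the denominator vanishes. Here $B$ ranges over the batches.

**Lemma 4 (Uniformity over Trajectories).** *Let $x,x_1,\dots,x_d$ be i.i.d., and let $0<\ell\le1$. With probability at least $1-1/d$, every $\Psi\in M\cdot\operatorname{conv}\mathcal H$ satisfies*

$$\frac1d\#\{r:|\Psi(x_r)|>\ell\}\ge\Pr_x\big(|\Psi(x)|\ge2\ell\big)-\frac{CM}{\ell}\sqrt{\frac{N\log d}{d}}.$$

*Proof.* We use three standard facts about Rademacher complexity $\mathfrak R$ (Mohri et al. (2018)).

- For a $[0,1]$-valued class, with probability at least $1-1/d$, no expectation exceeds its sample mean by more than $2\mathfrak R+\sqrt{\log d/(2d)}$.
- Convex hulls preserve $\mathfrak R$, and composition with an $L$-Lipschitz function multiplies it by at most $L$.
- A set of $K$ vectors in $\{0,1\}^d$ has $\mathfrak R\le\sqrt{2\log K/d}$.

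Compose $M\cdot\operatorname{conv}\mathcal H$ with $y\mapsto\min(1,[|y|/\ell-1]_+)$. By the first two facts, it suffices to show $\mathfrak R(\mathcal H)\le C\sqrt{N\log d/d}$.

Write $h=-2+\int_{-2}^2\mathbf 1\{h>u\}\,du$. For fixed $u$, the values $\mathbf 1\{h(x_r)>u\}$ are determined by the signs of $b'_B\cdot x_{r,B}$ and $b\cdot x_r\pm u\,b'_B\cdot x_{r,B}$. These are $3Md$ linear forms on $\mathbb R^{2N}$, so they have at most $(6Md+1)^{2N}$ sign patterns. Apply the third fact and integrate over $u$. □

**Mini-batches of Any Size.** Assume $\beta_2^M\ge1/2$. For the default $\beta_2=0.999$ this allows up to 692 batches. Number the batches $0,\dots,M-1$ and put $k(j,B)=(j-B)\bmod M$. For $p\in(0,\infty)^N$, one epoch with frozen gradients moves a coordinate of $z$ by $\eta$ times

$$\Phi_p(x)=\sum_{j=0}^{M-1}\frac{\sum_BP_{jB}\;p_B\cdot x_B}{\max_B\beta_2^{k(j,B)}|p_B\cdot x_B|},\qquad P_{jB}=\frac{(1-\beta_1)\beta_1^{k(j,B)}}{1-\beta_1^M}.\tag{11}$$

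The matrix $P$ is doubly stochastic. Each summand has absolute value at most 2, so $\Phi_p\in M\cdot\operatorname{conv}\mathcal H$. The next lemma shows that epochs with different $p$ cannot cancel on almost all columns.

**Lemma 5 (Anti-concentration).** *Let $\ell=10^{-3}\big(NM\log(2M)\big)^{-1/2}$. If $\Psi$ is any finite average of functions $\Phi_p$, and $x$ is standard Gaussian, then $\Pr(|\Psi(x)|\ge2\ell)\ge0.023$.*

*Proof.* Rescaling $p$ does not change $\Phi_p$, so assume $\max_B\|p_B\|_2=1$. Let $\phi_B$ be the fraction of the vectors $p$ in the average that have $\|p_B\|_2=1$. Since $\sum_B\phi_B\ge1$ and $\sum_B\sqrt{|B|}\le\sqrt{NM}$, we can fix a batch with $\phi_B/\sqrt{|B|}\ge1/\sqrt{NM}$.

Let $\Psi_B$ collect the terms of $\Psi$ whose numerator involves this batch. Replacing $x_B$ by $-x_B$ negates $\Psi_B$ and preserves $\Psi-\Psi_B$. Hence

$$\Pr(|\Psi|\ge2\ell)\ge\tfrac12\Pr(|\Psi_B|\ge2\ell).\tag{12}$$

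Condition on the coordinates outside $B$, and put $\psi_\theta(y)=y/\max(|y|,\theta)$. The contribution of $B$ to summand $j$ of (11) is $P_{jB}\beta_2^{-k(j,B)}\psi_\theta(u\cdot x_B)$, where

$$u=\frac{p_B}{\|p_B\|_2},\qquad\theta=\frac{\max_{B'\ne B}\beta_2^{k(j,B')}|p_{B'}\cdot x_{B'}|}{\beta_2^{k(j,B)}\|p_B\|_2},$$

and an empty maximum is 0. Thus $\Psi_B=\sum_n\omega_n\psi_{\theta_n}(u_n\cdot x_B)$, with $\omega_n\ge0$ and non-negative unit vectors $u_n$.

For a standard Gaussian $Z$, let $c(\theta)=\mathbb E[Z\psi_\theta(Z)]$. Integration by parts gives $c(\theta)=\Pr(|Z|\le\theta)/\theta$ for $\theta>0$, and $c(0)=\sqrt{2/\pi}$. This function is decreasing, and $\Pr(|Z|\le1)>2/3$. Therefore

$$c(\theta)\ge\tfrac23\min(1,1/\theta)\ge\tfrac23\|\psi_\theta\|_{L^2}.\tag{13}$$

Let $\bar u=\sum_n\omega_nc(\theta_n)u_n$ and $\sigma=\|\bar u\|_2$. For odd functions $\psi,\psi'$ with orthonormal Hermite coefficients $\hat\psi_k,\hat\psi'_k$, and non-negative unit vectors $u,u'$, the Hermite expansion (O'Donnell (2014)) gives

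$$\mathbb E[\psi(u\cdot x_B)\psi'(u'\cdot x_B)]=\sum_{k\ge1}\hat\psi_k\hat\psi'_k(u\cdot u')^k\le(u\cdot u')\|\psi\|_{L^2}\|\psi'\|_{L^2}.$$

The inequality uses $0\le u\cdot u'\le1$. With (13), it yields $\|\Psi_B\|_{L^2}\le\frac32\sigma$.

The standard Gaussian $L=\bar u\cdot x_B/\sigma$ satisfies $\mathbb E[\Psi_BL]=\sigma$ and $\mathbb EL^4=3$. By Hölder's inequality,

$$\sigma\le\frac\sigma{20}+\frac32\sigma\big(3\Pr(|\Psi_B|\ge\sigma/20)\big)^{1/4}.$$

So the conditional probability of $|\Psi_B|\ge\sigma/20$ exceeds $1/19$.

It remains to bound $\sigma$. Let $Y_p=\max_{B'\ne B}|p_{B'}\cdot x_{B'}|$, and let $\bar Y$ be its average over those $p$ with $\|p_B\|_2=1$. For these $p$, (13) gives $\beta_2^{-k(j,B)}c(\theta)\ge\frac23(1+Y_p)^{-1}$. Using $\|u_n\|_1\ge1$, $\sum_jP_{jB}=1$ and Jensen's inequality,

$$\sigma\ge\frac{\|\bar u\|_1}{\sqrt{|B|}}\ge\frac{2\phi_B}{3\sqrt{|B|}\,(1+\bar Y)}.$$

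Each $Y_p$ is a maximum of fewer than $M$ absolute values of centered Gaussians with variance at most 1. Hence $\mathbb E\bar Y\le\sqrt{2\log(2M)}$. By Markov's inequality, $1+\bar Y\le16\sqrt{\log(2M)}$ with probability at least $0.9$, and then $\sigma/20\ge2\ell$. Now (12) gives probability at least $0.9/38>0.023$. □

**Theorem 2 (Every Batch Size).** *Let $V$ have i.i.d. standard Gaussian entries. Let $\beta_2^M\ge1/2$, let $\ell$ be as in Lemma 5, and suppose $d/\log d\ge CN^2M^3\log(2M)$. With probability at least $1-1/d$, there is $\eta_*>0$ such that, for all $\eta\le\eta_*$, all $\lambda\in(0,\ell/2]$ and all $w_0$,*

$$nnz(w_t)\ge d/50\qquad\text{for all sufficiently large }t.$$

*Proof.* Almost surely any $N$ columns of $V$ are linearly independent. By compactness there is then $\zeta>0$ such that, for each $p\in\Delta_N$, at most $N-1$ columns have $|p\cdot x_r|<\zeta$. On all other columns, the denominators in (11) are at least $\zeta/(2M)$.

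Consider an epoch that starts at step $t\ge M$. By Lemma 2, after division by $\|a(w_t)\|_1$, the quantities $m_{t+j,r}$ and $\nu_{t+j,r}$ differ from the numerator and denominator of summand $j$ of $\Phi_{p_t}(x_r)$ by at most $\rho(\eta)+2R\beta_1^t$. The second term accounts for truncating the geometric weights. On the exceptional columns, $h_{t+j,r}$ differs from that summand by at most 4. So for small $\eta$ and all late epochs,

$$\sum_r\Big|\sum_{j<M}h_{t+j,r}-\Phi_{p_t}(x_r)\Big|\le4M(N-1)+1.$$

Average over the completed epochs, each of which adds $\eta$ to $\tau$. The initial weights, the early epochs and the unfinished epoch contribute $o(1)$. For all large $t$ we obtain

$$z_{t,r}/\tau_t=\Psi_t(x_r)+e_{t,r},\qquad\|e_t\|_1\le4MN,$$

where $\Psi_t$ is a finite average of functions $\Phi_p$.

For $C$ large enough, Lemmas 4 and 5 give $|\Psi_t(x_r)|>\ell$ on at least $0.022d$ coordinates. At most $8MN/\ell\le0.002d$ coordinates have $|e_{t,r}|\ge\ell/2$. The remaining ones have $|z_{t,r}|>\lambda\tau_t$, and are non-zero by Lemma 1. □

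**Hidden Layers.** With batch size one, no freezing is needed. We can then let the iterates cross the kinks of a non-convex network. Consider the logit $\sum_ko_k\max(w^{(k)}\cdot X,\ \alpha\,w^{(k)}\cdot X)$ on input $X\in\mathbb R^d$, where $\alpha\in(0,1]$. The outer weights $o_k\ne0$ are fixed, and the solver trains all hidden weights $w^{(k)}$ on the logistic loss. At a kink it may use any slope in $[\alpha,1]$.

**Theorem 3 (Hidden Layer).** *Let the inputs be i.i.d. standard Gaussian, let the labels be fixed, and let $M=N$. Put $\ell=(1-\beta_1)\alpha/(8N)$. Let $\xi\in(0,1/2)$ and suppose $d/\log d\ge CN^3/(\xi\ell)^2$. With probability at least $1-1/d$, there is $\eta_*>0$ such that, for all $\eta\le\eta_*$, all $\lambda\in(0,\ell/2]$ and all initial weights, every neuron satisfies*

$$nnz(w_t^{(k)})\ge(1/2-\xi)d\qquad\text{for all sufficiently large }t.$$

*Proof.* Let $x_r\in\mathbb R^N$ list input feature $r$, multiplied by the labels. Fix a neuron, and assume $o_k>0$, since the other case only negates all updates. Let $a_i(t)$ be the absolute derivative of the loss of sample $i$ with respect to its logit at step $t$. If step $t$ visits sample $i$, then $D_{t,r}=y_t\,x_{r,i}$, where $y_t\in[\alpha o_ka_i(t),\ o_ka_i(t)]$ does not depend on $r$.

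Keep the sequence $(y_t)$ fixed and apply (1) to an arbitrary column $x$. This gives

$$h_t(x)=\frac{b_t\cdot x}{\max_ib'_{t,i}|x_i|}\in\mathcal H,\qquad b_t,b'_t\ge0.$$

With $\Psi=\frac Nt\sum_{s<t}h_s$, we have exactly $z_{t,r}=w_{0,r}+\tau_t\Psi(x_r)$. Moreover, $\Psi(x)=\sum_i\operatorname{sign}(x_i)\Psi_i$, where the $\Psi_i\ge0$ depend only on $|x_1|,\dots,|x_N|$. Keeping only the newest gradient in each momentum sum gives

$$\sum_i\Psi_i\ge(1-\beta_1)\frac Nt\sum_{s<t}\frac{|D_s(x)|}{\nu_s(x)}.\tag{14}$$

The logits are Lipschitz in the weights. So for small $\eta$, each $a_i$ changes per step by a factor between $1/Q$ and $Q$, where $Q\le1/\beta_2$ and $Q^{2N}\le2$. Let $x\ne0$, and let $U=\max_io_ka_i|x_i|$ at the start of an epoch. When the maximizing sample is visited in that epoch,

$$|D_s(x)|\ge\alpha UQ^{-N},\qquad\nu_s(x)\le\max_{n\ge0}\beta_2^nQ^{n+N}U\le Q^NU.$$

Thus each complete epoch contributes at least $\alpha/2$ to the sum in (14). For $t\ge N$ there are at least $t/(2N)$ complete epochs, so $\max_i\Psi_i\ge(1-\beta_1)\alpha/(4N)=2\ell$.

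For Gaussian $x$, condition on the magnitudes and on all signs except that of an index maximizing $\Psi_i$. At least one value of the remaining sign gives $|\Psi(x)|\ge2\ell$. Hence this event has probability at least $1/2$. Lemma 4 gives $|\Psi(x_r)|>\ell$ on at least $(1/2-\xi)d$ coordinates, simultaneously for all neurons and all $t\ge N$. These coordinates are non-zero once $\tau_t\ell/2\ge\|w_0\|_\infty$. □

**The Stability Constant.** Software libraries usually add a small constant to the denominator of Adamax. The next statement shows that this constant is what ties the full-batch solver to an $\ell_1$ objective.

**Proposition 1 (Convergent Runs).** *Let $f$ be any continuously differentiable loss. Let $M=1$, $\lambda\in(0,1)$ and $\tau_t\to\infty$, and suppose $w_t\to\bar w$. Then, for every $\varepsilon\ge0$, the limit is a stationary point of*

$$f(w)+\frac{\varepsilon\lambda}{1-\lambda}\|w\|_1.$$

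*Proof.* Let $\bar D=-\nabla f(\bar w)$. From (1), $m_t\to\bar D$ and $\nu_t\to|\bar D|$. Consider a coordinate with $|\bar D_r|+\varepsilon>0$. Then $h_{t,r}$, and hence $z_{t,r}/\tau_t$, converges to $\bar D_r/(|\bar D_r|+\varepsilon)$. By (3), $(z_{t,r}-w_{t,r})/\tau_t\in\lambda\,\partial|w_{t,r}|$. The subdifferential has a closed graph, so

$$\frac{\bar D_r}{|\bar D_r|+\varepsilon}\in\lambda\,\partial|\bar w_r|.$$

For $\varepsilon>0$ this is the claimed stationarity condition. For $\varepsilon=0$ it is impossible, because $\lambda<1$, so $\bar D=0$. □

For $\varepsilon>0$, the Deep-Trim bound therefore applies to the limit of a convergent full-batch run, with an effective penalty proportional to $\varepsilon$. In the setting of Corollary 1, for almost every $V$, the iterates are still completely dense at a time of order $\log(1/\varepsilon)$.

## 5 EXAMPLE

The mechanism is visible in the instance drawn in Figure 1 of Deep-Trim, whose objective is $\lambda\|w\|_1+\frac12(0.6w_1+0.4w_2-1)^2$. For $0<\lambda<0.6$, its stationary point has support $\{1\}$. The penalty prefers the first weight because its gradient is larger.

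Every gradient of this loss is a multiple of $(0.6,0.4)$, so for $\varepsilon=0$ the two coordinates of $h_t$ in (1) are equal. Start from the exact fit $w_0=(1,1)$. Lemma 1 gives $w_{t,1}=w_{t,2}$ for all $t$, whatever the penalty, step sizes and momentum parameters. The solver keeps both weights or neither, since normalization has removed the difference in scale on which the penalty relies.

## 6 CONCLUSION

The Deep-Trim bound on stationary points does not carry over to Adamax-L1 (cumulative) without a stability constant. Under the conditions of Corollary 1, exact gradients make every weight non-zero for almost all data. Under those of Theorems 2 and 3, the number of surviving weights is linear in the size of the layer. These results do not contradict the Deep-Trim experiments, which are finite mini-batch runs on deep multiclass networks. They show that the sparsity observed there cannot be deduced from solver precision and the stationary-point bound alone.

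Our step-size and time thresholds, and the required closeness of $\beta_2$ to 1 in Corollary 1, depend on the data and are not quantitative. We leave open the multiclass case, the mini-batch behavior for larger penalties, and the convergence of the solver when $\varepsilon>0$.

## REFERENCES

Anonymous. Deep-Trim: Revisiting L1 regularization for connection pruning of deep network. Manuscript under double-blind review.

Beomhan Baek, Minhak Song, and Chulhee Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. *arXiv:2510.26303*, 2025.

Tristan Deleu and Yoshua Bengio. Structured sparsity inducing adaptive optimizers for deep learning. *arXiv:2102.03869*, 2021.

Chen Fan and Csaba Szepesvári. On the two faces of Adam in separable linear classification. *arXiv:2609.33904*, 2026.

Eitan Gronich and Gal Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. *arXiv:2602.16340*, 2026.

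Suriya Gunasekar, Jason Lee, Daniel Soudry, and Nathan Srebro. Characterizing implicit bias in terms of optimization geometry. In *ICML*, 2018.

Song Han, Jeff Pool, John Tran, and William Dally. Learning both weights and connections for efficient neural network. In *NeurIPS*, 2015.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. *arXiv:1412.6980*, 2014.

Ilya Loshchilov and Frank Hutter. Decoupled weight decay regularization. In *ICLR*, 2019.

Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

Dmitry Molchanov, Arsenii Ashukha, and Dmitry Vetrov. Variational dropout sparsifies deep neural networks. In *ICML*, 2017.

Ryan O'Donnell. *Analysis of Boolean Functions*, Chapter 11. Cambridge University Press, 2014.

Yoshimasa Tsuruoka, Jun'ichi Tsujii, and Sophia Ananiadou. Stochastic gradient descent training for L1-regularized log-linear models with cumulative penalty. In *ACL-IJCNLP*, 2009.

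Lin Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.

Shuo Xie and Zhiyuan Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. In *ICML*, 2024.

Chenyang Zhang, Difan Zou, and Yuan Cao. The implicit bias of Adam on separable data. *arXiv:2406.10650*, 2024.
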